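# Networks That Expose Every Leader Set: A Moore-Type Bound and Sharp Thresholds for Fiedler-Based Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies consensus networks in which the leaders are asymptotically the slowest agents, however many there are and wherever they are placed. For undirected, unweighted graphs with unit leader gains, we call a graph *transparent* if, for every leader set, the Fiedler vector of the grounded Laplacian is smaller on all leaders than on all followers. We show that the largest transparent graph of maximum degree at most $\Delta$ has $(1+o(1))\Delta^2$ nodes. Random graphs need far larger degrees: $G(n,p)$ has a sharp threshold for transparency at $p=(\pi n)^{-1/4}$, and we find the limiting probability in the critical window. Given exact measurements and generic initial conditions, a simple algorithm recovers every leader set of a transparent graph without knowing the topology or the number of leaders. For the largest-gap rule of Matmon and Zelazo, the corresponding threshold in $G(n,p)$ is $p=1/2$.

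## I. INTRODUCTION

A multi-agent system is often steered by sending commands to some of its agents and letting local averaging carry them to the rest [1]. The commanded agents, or *leaders*, are natural targets for both monitoring and attack. It is therefore useful to know when their motion reveals them, and whether a suitable placement can conceal them. Concealment has been studied experimentally for swarms with learned controllers [2].

In linear consensus networks, ratios of velocities converge to ratios of components of the slowest mode. This is the *relative tempo* of Shao et al. [3]. Matmon and Zelazo [4] used it for leader identification: their algorithm sorts the Fiedler vector of the grounded Laplacian, cuts it at the largest gap, and reports the lower part. Their analysis fixes a set of pairwise nonadjacent leaders with fixed degrees and lets the followers become dense, so the graph itself distinguishes the two roles. Here we fix the graph first and let the leaders be chosen afterwards, possibly by someone who wants to hide them. Which graphs expose *every* choice?

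Earlier results do not answer this question. Pirani and Sundaram [5] bounded the ratio of the extreme components of the grounded eigenvector, but not their order. For composite membranes, a potential that minimizes the ground energy is supported on a sublevel set of its own ground state [6], and a related rearrangement method exists on graphs [7]. We ask for this sublevel property to hold for all sets at once. Effective resistances in well-connected random graphs are approximated by sums of inverse degrees [8]. In our problem that leading term cancels, and the answer is decided by the next ones.

The main contribution of this paper is to determine how dense a graph must be to expose every leader set, for unit edge weights and unit leader gains. Such a graph has at most $(1+o(1))\Delta^2$ nodes, where $\Delta$ is its maximum degree, and polarity graphs attain this bound asymptotically (Theorem 1). Degree about $\sqrt n$ is thus the least possible. An Erdős–Rényi graph instead needs mean degree $\pi^{-1/4}n^{3/4}$ (Theorem 2). Above this threshold, with high probability, a cut based on the observed decay rate recovers all $2^n-2$ leader sets from exact data (Proposition 2). The largest-gap rule needs mean degree $n/2$ to do the same (Theorem 3).

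Section II sets up the model. Section III treats the extremal problem and Section IV treats random graphs. Section V gives the algorithm, Section VI an example, and Section VII concluding remarks.

*Notations:* A graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and undirected, with $n\ge2$ nodes, adjacency matrix $A$ and Laplacian $L$. Node $i$ has neighbor set $\mathcal N(i)$ and degree $d_i$, and $i\sim k$ denotes adjacency. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_X$ for the indicator of $X$, $e_i$ for a coordinate vector, $\circ$ for the entrywise product and $L^+$ for the pseudoinverse. A quantity is $\tilde O(f)$ if its absolute value is at most $Cf\log^Cn$ for an absolute constant $C$. An event holds *whp* if its probability tends to one as $n\to\infty$.

## II. PROBLEM STATEMENT

Let $\mathcal G$ be connected. A *leader set* is a nonempty proper subset $S\subset\mathcal V$, and we put $s=\mathbf 1_S$. The remaining nodes are followers. As in [4], the agents obey
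$$\dot x_i=\sum_{k\sim i}(x_k-x_i)+s_i(u_i-x_i),\tag{1}$$
with constant inputs $u_i$. Hence $\ddot x=-L_S\dot x$, where $L_S=L+\operatorname{diag}(s)$ is the grounded Laplacian.

By the Perron–Frobenius theorem, the smallest eigenvalue $\lambda$ of $L_S$ is simple and has a positive eigenvector $v$, called the *Fiedler vector*. We have
$$Lv=(\lambda\mathbf 1-s)\circ v,\qquad 0<\lambda\le |S|/n<1,\tag{2}$$
where $|S|/n$ is the Rayleigh quotient of $\mathbf 1$.

**Definition 1.** A leader set $S$ is *exposed* if $\max_{i\in S}v_i<\min_{j\notin S}v_j$. A graph is *transparent* if it is connected and all its leader sets are exposed.

A rule that reports a set of the form $\{k:v_k<\theta\}$ can be correct only when $S$ is exposed, however it chooses $\theta$. This leads to two problems:

i) Determine how sparse a transparent graph can be, and when a random graph is transparent.

ii) Find one rule that recovers every leader set of every transparent graph.

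## III. TRANSPARENT GRAPHS OF SMALL DEGREE

We begin with a construction. For a prime power $q$, the *polarity graph* [9] has as nodes the $n=q^2+q+1$ points of the projective plane over $\mathbb F_q$. Let $M_{kl}=1$ if the points $k,l$ are orthogonal, allowing $k=l$, and let $M_{kl}=0$ otherwise. Distinct nodes are adjacent when $M_{kl}=1$. With $\nu=q+1$,
$$L=\nu I-M,\qquad M^2=qI+\mathbf 1\mathbf 1^T.$$
In particular, the graph is connected and has maximum degree $\nu$.

**Proposition 1.** *Every polarity graph is transparent.*

*Proof.* Fix $S$, a leader $i$ and a follower $j$, and put $y=(s-\lambda\mathbf 1)\circ v=-Lv$. Since $(\nu I+M)L=nI-\mathbf 1\mathbf 1^T$,
$$n(v_j-v_i)=\nu(y_i-y_j)+(My)_i-(My)_j.$$
Let $w$ be the point with $M_{iw}=M_{jw}=1$. The term $y_w$ cancels in the last difference. Bounding the other terms by $-\lambda v_k\le y_k\le(1-\lambda)v_k$ gives
$$(My)_i-(My)_j\ge v_w-\lambda(Mv)_i-(1-\lambda)(Mv)_j.$$
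Now substitute $y_i-y_j=(1-\lambda)v_i+\lambda v_j$, $(Mv)_i=(\nu+1-\lambda)v_i$ and $(Mv)_j=(\nu-\lambda)v_j$. We obtain
$$\big[n-\nu(2\lambda-1)-\lambda(1-\lambda)\big](v_j-v_i)\ge v_w>0.\tag{3}$$
The bracket is positive because $n>\nu+1$. ∎

We next derive two necessary conditions. Set $a_k=d_k+1$ and $T_j=\sum_{k\sim j}1/a_k$. Let $B_j$ be the set of nodes at distance one or two from $j$, so that $|B_j|\le d_j\Delta$.

**Lemma 1.** *In a transparent graph, $T_j\le |B_j|/(n-|B_j|)$ for every node $j$.*

*Proof.* Take $S=B_j$. If $k\sim j$, each neighbor of $k$ is either $j$ or a leader, so its component is at most $v_j$. By (2), $(a_k-\lambda)v_k\le d_kv_j$, and hence $v_j-v_k\ge(1-\lambda)v_j/a_k$. Summing over $k\sim j$ and using (2) at $j$ gives $\lambda\ge(1-\lambda)T_j$. The claim follows from $\lambda\le|B_j|/n$. ∎

The vector $v$ depends nonlinearly on $s$. Nevertheless, transparency implies an exact linear comparison principle.

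**Lemma 2.** *Let $\mathcal G$ be transparent, let $\phi\in\mathbb R^n$, and suppose that $\sigma=(I+L)\phi$ is not constant. If $\sigma$ attains its minimum at $i$ and its maximum at a node $j$ with $d_j\ge2$, then $\phi_i<\phi_j$.*

*Proof.* Let $K=(I+L)^{-1}$ and $\psi=K(e_i-e_j)$. The matrix $K$ is nonnegative and doubly stochastic, so $\mathbf 1^T\psi=0$ and $\psi_i\le1$. Since $t^2+(1-t)^2\ge1/2$,
$$1/K_{jj}=\min_{f:\,f_j=1}f^T(I+L)f\ge1+d_j/2\ge2.$$
Thus $\psi_j\ge-1/2$.

Choose $S=\{i\}\cup\{l\ne i,j:\psi_l<0\}$. As $S$ is exposed, we can scale $v$ so that $z=v-\mathbf 1$ is negative on $S$ and positive elsewhere. By (2),
$$z_i-z_j=\psi^T(I+L)z=-\psi^Ts+\sum_l(1+\lambda-s_l)\psi_lz_l.$$
The summands with $l\ne i,j$ are nonnegative by the choice of $S$. Therefore
$$\psi^Ts\ge(1-\lambda\psi_i)|z_i|+\big(1+(1+\lambda)\psi_j\big)z_j>0.$$
The vector $s$ minimizes $\psi^T\xi$ among all $\xi\in[0,1]^n$ with $\xi_i=1$ and $\xi_j=0$. Taking $\xi=(\sigma_j\mathbf 1-\sigma)/(\sigma_j-\sigma_i)$ gives
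$$0<\psi^T\xi=\frac{\phi_j-\phi_i}{\sigma_j-\sigma_i}.\qquad∎$$

These lemmas show that polarity graphs are asymptotically extremal. The answer agrees to first order with the Moore bound $\Delta^2+1$ for graphs of diameter two [10], although no condition on the diameter is imposed.

**Theorem 1.** *Let $n^*(\Delta)$ be the largest number of nodes of a transparent graph with maximum degree at most $\Delta$. Then $n^*(\Delta)\le2\Delta^2+\Delta$ for every $\Delta\ge1$, and*
$$n^*(\Delta)=(1+o(1))\Delta^2\qquad\text{as }\Delta\to\infty.$$

*Proof.* Let $\mathcal G$ be transparent, and let $j$ be a node of maximum degree $\Delta$. Then $T_j\ge\Delta/(\Delta+1)$ and $|B_j|\le\Delta^2$, so Lemma 1 gives $n\le2\Delta^2+\Delta$. The asymptotic lower bound follows from Proposition 1, since there is a prime $q\le\Delta-1$ with $q=(1-o(1))\Delta$.

Fix $\varepsilon\in(0,1]$. It remains to rule out $n\ge(1+\varepsilon)\Delta^2$ for large $\Delta$. Assuming this inequality, we construct a vector that violates Lemma 2. Put
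$$D=\Delta+1,\qquad Q=A\operatorname{diag}(1/a_k)A,\qquad \mathcal R=\mathcal V\setminus(B_j\cup\{j\}).$$
The matrix $Q$ is symmetric, its row sums are at most $\Delta$, and $Q_{ii}=T_i$. Also $|\mathcal R|\ge\varepsilon\Delta^2-1$.

*Step 1: Averaging.* Lemma 1 gives $T_k\le d_k/(\varepsilon\Delta)\le1/\varepsilon$ for all $k$. By the Cauchy–Schwarz inequality,
$$m_k:=\frac1{a_k}\sum_{i\sim k}a_i\ge\frac{d_k^2}{a_kT_k}\ge\frac{\varepsilon\Delta}2.$$
Define $F_i=T_i+(Q\mathbf 1_{\mathcal R})_i/(2D)$, so that $F_i-1\le1/\varepsilon$. We have
$$\sum_ia_i(T_i-1)+n=\sum_{\{k,l\}\in\mathcal E}\Big(\frac{a_k}{a_l}+\frac{a_l}{a_k}-2\Big)\ge\sum_{l\in\mathcal R}\frac{\max\{m_l-2d_l,0\}}2,$$
because every edge term is nonnegative. Moreover,
$$\sum_i\frac{a_i(Q\mathbf 1_{\mathcal R})_i}{2D}=\frac1{2D}\sum_{l\in\mathcal R}\sum_{k\sim l}m_k\ge\sum_{l\in\mathcal R}\frac{\varepsilon d_l}8.$$
Each $l\in\mathcal R$ contributes at least $\varepsilon^2\Delta/64$ to one of these bounds: to the first if $d_l\le\varepsilon\Delta/8$, and to the second otherwise. Let $c=\varepsilon^3/600$. Since $nD\le(2+o(1))\Delta^3$, for large $\Delta$ we get
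$$\sum_ia_i(F_i-1)\ge\frac{\varepsilon^2\Delta|\mathcal R|}{64}-n\ge4cnD.$$
It follows that at least $c\varepsilon n$ nodes satisfy $F_i\ge1+3c$.

*Step 2: Choice of a second node.* Let $E_i=Q_{ij}+(Q\mathbf 1_{\mathcal N(j)})_i/D$. Since $\sum_iE_i\le2\Delta$, at most $2\Delta^{3/2}$ nodes have $E_i>\Delta^{-1/2}$. We can therefore fix $i\notin\mathcal N(j)\cup\{j\}$ with
$$F_i\ge1+3c,\qquad E_i\le\Delta^{-1/2}.$$
Let $X=\{k\in\mathcal N(j)\setminus\mathcal N(i):Q_{ik}\le c\}$. At most $DE_i$ nodes of $\mathcal N(j)$ lie in $\mathcal N(i)$, and at most $DE_i/c$ have $Q_{ik}>c$. Thus $\theta:=|X|/D=1-o(1)$, and we may assume $1/2\le\theta\le1$.

*Step 3: The test vector.* Set $\chi=D^{-1}\big(\tfrac12\mathbf 1_{\mathcal R\setminus\{i\}}-\mathbf 1_X\big)$ and
$$\phi_k=\begin{cases}\max\{\chi_k,\ (\theta+(A\chi)_k)/a_k\},&k\in\mathcal N(i)\setminus\mathcal N(j),\\ \chi_k,&\text{otherwise.}\end{cases}$$
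Then $\phi\ge\chi$, $\phi_i=\phi_j=0$, and $\phi\ge0$ outside $X$. For every $k$, both $\chi_k$ and $(\theta+(A\chi)_k)/a_k$ are at most $2/a_k$. Let $\sigma=(I+L)\phi$, that is, $\sigma_l=a_l\phi_l-(A\phi)_l$.

We have $\sigma_j=\theta$, and this is the maximum of $\sigma$:

- If $\phi_l>\chi_l$, then $\sigma_l=\theta+(A\chi)_l-(A\phi)_l\le\theta$.
- If $\phi_l=\chi_l$ and $l\in\mathcal R$, then $l$ has no neighbor in $X$, so $\sigma_l\le a_l\chi_l\le1/2$.
- If $\phi_l=\chi_l$ and $l\notin\mathcal R$, then $\sigma_l\le-(A\chi)_l\le\theta$.

A node $k\in X$ has no neighbor in $\mathcal R$, so $\phi$ is positive only at those of its neighbors that lie in $\mathcal N(i)$. Hence
$$\sigma_k\ge-1-2Q_{ik}\ge-1-2c\qquad(k\in X).$$
On the other hand, $\phi$ vanishes on $\mathcal N(i)\cap\mathcal N(j)$, and so
$$\begin{aligned}-\sigma_i=\sum_{k\sim i}\phi_k&\ge\theta T_i+(Q\chi)_i-2Q_{ij}\\&\ge F_i-(1-\theta)T_i-\frac{T_i}{2D}-2E_i\ \ge\ 1+3c-o(1).\end{aligned}$$
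For large $\Delta$, the minimum of $\sigma$ is therefore attained at a node $i'\notin X$. Then $\phi_{i'}\ge0=\phi_j$, which contradicts Lemma 2. ∎

## IV. TRANSPARENT RANDOM GRAPHS

In $G(n,p)$, each edge is present independently with probability $p$. From now on we normalize $\mathbf 1^Tv=n$. For $i\ne j$, define the *margin*
$$\mu_{ij}=\min\{v_j-v_i:\ S\ni i,\ S\not\ni j\}.$$
A connected graph is transparent exactly when all its margins are positive.

The next lemma relates margins to electrical potentials. As in [5, Lemma 1], the starting point is to invert $L$ in the eigenvector equation.

**Lemma 3.** *Let $\mathcal G$ be connected with $\rho:=\max_k\|L^+e_k\|_1\le1/2$, and let $h=L^+(e_i-e_j)$ with $i\ne j$. Then $|v_j-v_i-h^Ts|\le4\rho^2$ for every leader set, and*
$$\Big|\mu_{ij}-\frac12\Big(h_i-h_j-\sum_{k\ne i,j}|h_k|\Big)\Big|\le4\rho^2.\tag{4}$$

*Proof.* By (2), $z=v-\mathbf 1$ equals $L^+((\lambda\mathbf 1-s)\circ v)$. Thus $\|z\|_\infty\le\rho(1+\|z\|_\infty)$, which gives $\|z\|_\infty\le2\rho$. Since $h^T\mathbf 1=0$,
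$$v_j-v_i=h^Ts+h^T\big((s-\lambda\mathbf 1)\circ z\big).$$
The first claim follows from $\|h\|_1\le2\rho$. Minimizing $h^Ts=h^T(s-\frac12\mathbf 1)$ coordinate by coordinate gives (4). ∎

We now evaluate these expressions in $G(n,p)$. Write $d=np$ and $\delta_i=d_i-d$. For a pair $i\ne j$, let $g_k=A_{ik}-A_{jk}$ for $k\ne i,j$, and let $g_i=g_j=0$. Let $n_\pm$ be the number of entries of $g$ equal to $\pm1$.

**Lemma 4.** *Let $p\ge\frac12n^{-1/2}$. Whp, $G(n,p)$ is connected and the following hold uniformly over all pairs $i\ne j$.*

*a) We have $n_\pm=d(1-p)+\tilde O(\sqrt d)$ and, uniformly over all leader sets,*
$$d^2(v_j-v_i)=d(s_i-s_j)+g^Ts+\tilde O(\sqrt n).\tag{5}$$

*b) If also $p\le n^{-1/5}$, then*
$$d^2\mu_{ij}=np^2-\tfrac12(\delta_i+\delta_j)-Y_{ij}+O(n^{1/3}),\tag{6}$$
*where $Y_{ij}\ge\sqrt n/4$ and $Y_{ij}=\sqrt{n/\pi}+O(1/p+n^{1/3})$.*

*Proof.* We use two forms of Bernstein's inequality for sums of independent centered variables [11, Sec. 2.8]. With probability $1-O(n^{-4})$, such a sum is $\tilde O(1+\sqrt V)$ if its terms are $O(1)$ and its variance is $V$. With the same probability, it is $\tilde O(\kappa\sqrt n)$ if it has at most $n$ terms, each of sub-exponential norm at most $\kappa$. These probabilities allow union bounds over all triples of nodes.

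Put $\omega=p\sqrt n$, so that $1/2\le\omega\le\sqrt d$ and $\omega^2=pd$. Whp, all $\delta_k$ are $\tilde O(\sqrt d)$, and every pair has $\omega^2+\tilde O(\omega)$ common neighbors. Hence
$$n_+=d+\delta_i-\omega^2+\tilde O(\omega),\qquad n_-=d+\delta_j-\omega^2+\tilde O(\omega).\tag{7}$$

*Step 1: Expansion of the potential.* Let
$$W=\mathbb EL-L=-\sum_{k<l}(A_{kl}-p)(e_k-e_l)(e_k-e_l)^T.$$
The summands are independent and centered, with norm at most $2$, and the sum of their expected squares has norm at most $2d$. The matrix Bernstein inequality [12, Thm. 1.4] gives
$$\mathbb P(\|W\|\ge t)\le2n\exp\big(-t^2/(4d+4t/3)\big),$$
so $\|W\|=\tilde O(\sqrt d)$ whp.

We have $W\mathbf 1=0$, and $L=dI-W$ on $\mathbf 1^\perp$. The graph is therefore connected, and $L^+=\sum_{m\ge0}d^{-m-1}W^m$ on $\mathbf 1^\perp$. Apply this series to $e_k-\mathbf 1/n$. Using $\|We_k\|_1=O(d)$ for $m=1$ and $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$ for $m\ge2$, we find $\rho=\tilde O(1/d)$. The errors in Lemma 3 are thus $\tilde O(d^{-2})$.

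Let $b=e_i-e_j$ and $H=d^2h$. Then
$$H=db+Wb+d^{-1}W^2b+r,\qquad\|r\|_2=\tilde O(d^{-1/2}),$$
$$Wb=g+\beta_ie_i+\beta_je_j,\qquad\beta_i=-\delta_i-A_{ij},\quad\beta_j=\delta_j+A_{ij}.$$
Since $\|d^{-1}W^2b+r\|_2=\tilde O(1)$, we get $\|H-db-g\|_1=\tilde O(\sqrt n)$. Together with (7) and Lemma 3, this proves a). We also get
$$H_i-H_j=2d-\delta_i-\delta_j+\tilde O(1),\tag{8}$$
and, for $k\ne i,j$,
$$H_k=g_k+d^{-1}\big[(Wg)_k+\beta_i(A_{ik}-p)+\beta_j(A_{jk}-p)\big]+r_k.\tag{9}$$

For b), let $p\le n^{-1/5}$, so that $\omega\le n^{3/10}$. Condition on the edges at $i$ and $j$, assumed to satisfy the degree and common-neighbor estimates above. This fixes $g$, $\beta_i$ and $\beta_j$, and leaves the other edges independent. Let $P$ be the support of $g$, and let $U=\mathcal V\setminus(P\cup\{i,j\})$. Note that $|P|=O(d)$.

*Step 2: The sum over $P$.* For $k\in P$,
$$(Wg)_k=-(\delta_k+p)g_k+\sum_{l\in P\setminus\{k\}}(A_{kl}-p)g_l=\tilde O(\sqrt d).$$
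By (9), $H_k=g_k+o(1)$, so $|H_k|=g_kH_k$. Summing gives
$$\sum_{k\in P}|H_k|=n_++n_-+d^{-1}\big[g^TWg+\beta_i(Wg)_i+\beta_j(Wg)_j\big]+g^Tr.$$
Here $g^Tr=\tilde O(1)$. In $g^TWg=-\sum_{k<l}(A_{kl}-p)(g_k-g_l)^2$, the pairs meeting $\{i,j\}$ contribute $O(d)$. The remaining terms are bounded, independent and centered, with total variance $O(n|P|p)=O(d^2)$. Hence $g^TWg=\tilde O(d)$. Finally,
$$(Wg)_i=n_+-p(n_+-n_-),\qquad-(Wg)_j=n_-+p(n_+-n_-),$$
and both equal $d(1-p)+\tilde O(\sqrt d)$. The bracket divided by $d$ is therefore $-(1-p)(\delta_i+\delta_j)+\tilde O(1)$. Using (7) and $p\sqrt d\le\omega$, we obtain
$$\sum_{k\in P}|H_k|=2d-2\omega^2+\tilde O(\omega).\tag{10}$$

*Step 3: The sum over $U$.* For $k\in U$ we have $A_{ik}=A_{jk}$, and (9) reads
$$H_k=d^{-1}\big[Z_k+\gamma+A_{ik}(\beta_i+\beta_j)\big]+r_k,$$
where
$$Z_k=\sum_{l\in P}(A_{kl}-p)g_l,\qquad\gamma=-p(\beta_i+\beta_j)=\tilde O(\omega\sqrt p).$$
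The terms containing $A_{ik}$ occur only at common neighbors, and their total size is $\tilde O(\omega^2/\sqrt d)=\tilde O(\omega)$. Also $\|r\|_1=\tilde O(n^{1/4})$.

The $Z_k$ depend on disjoint sets of edges. They are independent copies of a centered variable $Z$ with variance
$$\varsigma^2=|P|p(1-p)=2\omega^2\big(1+\tilde O(p+d^{-1/2})\big).$$
By Bernstein's inequality, $|Z+\gamma|$ has sub-exponential norm $O(\omega)$. Thus $\sum_{k\in U}|Z_k+\gamma|$ is within $\tilde O(\omega\sqrt n)=\tilde O(d)$ of its conditional mean, and
$$\sum_{k\in U}|H_k|=2Y_{ij}+O(n^{1/3}),\qquad Y_{ij}:=\frac{|U|}{2d}\,\mathbb E|Z+\gamma|.\tag{11}$$
Substituting (8), (10) and (11) into (4) proves (6).

*Step 4: Evaluation of $Y_{ij}$.* Let $\xi$ be a standard normal variable. For independent centered variables $X_l$ of total variance $\varsigma^2$, the Wasserstein distance between $\sum_lX_l$ and $\varsigma\xi$ is at most $\varsigma^{-2}\sum_l\mathbb E|X_l|^3$ [13]. For $Z$ this is at most one. The function $t\mapsto\mathbb E|\xi+t|$ is even and has bounded second derivative, so
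$$\mathbb E|Z+\gamma|=\varsigma\sqrt{2/\pi}+O(1+\gamma^2/\varsigma)=\frac{2\omega}{\sqrt\pi}\big(1+\tilde O(p+d^{-1/2})\big)+O(1).$$
Multiplying by $|U|/(2d)=(1+O(p))/(2p)$ gives the stated expansion of $Y_{ij}$.

For the lower bound, use $\mathbb EZ^4\le3\varsigma^4+\varsigma^2$ and $\varsigma^2\ge1/2-o(1)$. Hölder's inequality gives
$$\mathbb E|Z|\ge\varsigma^3(\mathbb EZ^4)^{-1/2}\ge\varsigma/\sqrt{5+o(1)}.$$
Since $\gamma=o(\omega)$, we get $Y_{ij}\ge(1-o(1))\sqrt{n/10}\ge\sqrt n/4$. ∎

Formula (6) has a simple reading. To hide leader $i$ behind follower $j$, one makes the private neighbors of $j$ leaders and those of $i$ followers. This falls short by about $np^2$, the number of common neighbors. Each remaining node has a very small effect, but their roles can be chosen so that these effects add up to about $\sqrt{n/\pi}$. The threshold occurs where the two quantities meet.

**Theorem 2.** *Let $p_*=(\pi n)^{-1/4}$.*

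*i) For fixed $\varepsilon>0$, $G(n,p)$ is whp transparent if $p\ge(1+\varepsilon)p_*$, and whp not transparent if $p\le(1-\varepsilon)p_*$.*

*ii) Let $\alpha_n=\sqrt{2\log n}$ and $\zeta_n=\alpha_n-\log(4\pi\log n)/(2\alpha_n)$. Suppose that $p/p_*\to1$ and, for a fixed $c\in\mathbb R$,*
$$np^2=\sqrt{n/\pi}+\sqrt{np}\,\Big(\zeta_n+\frac{c+o(1)}{\alpha_n}\Big).$$
*Then*
$$\mathbb P\big(G(n,p)\text{ is transparent}\big)\to\int_{e^{-c}}^\infty\Big(y-\frac{e^{-2c}}y\Big)e^{-y}\,dy.$$

*Proof.* We distinguish four ranges of $p$. All statements about them hold whp.

If $p<\frac12n^{-1/2}$, then $\Delta\le0.6\sqrt n$. Hence $2\Delta^2+\Delta<n$, and Theorem 1 excludes transparency.

If $\frac12n^{-1/2}\le p<n^{-1/3}$, then (6) gives $d^2\mu_{ij}\le-\sqrt n/4+o(\sqrt n)<0$.

If $p>n^{-1/5}$, then (5) gives $d^2\mu_{ij}=d-n_-+\tilde O(\sqrt n)=np^2+\tilde O(\sqrt n)>0$ for all pairs.

In the remaining range $n^{-1/3}\le p\le n^{-1/5}$, let $\delta_{(1)}\ge\delta_{(2)}$ be the two largest of the $\delta_k$. Lemma 4b) gives
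$$d^2\min_{i\ne j}\mu_{ij}=np^2-\sqrt{n/\pi}-\tfrac12(\delta_{(1)}+\delta_{(2)})+O(n^{1/3}).\tag{12}$$
Here all $\delta_k$ are $o(\sqrt n)$, and $np_*^2=\sqrt{n/\pi}$. This proves i).

For ii), we recall the classical argument for extreme degrees [14, Chs. 1 and 3]. Put $\eta_k=\alpha_n(\delta_k/\sqrt d-\zeta_n)$. Binomial tails are asymptotic to normal tails up to $o(d^{1/6})$ standard deviations. Since $p\log n\to0$, it follows that $n\mathbb P(\eta_k>y)\to e^{-y}$ for each fixed $y$.

The degrees of any fixed number $m$ of nodes differ by at most $m$ from independent $\operatorname{Bin}(n-m,p)$ variables, and such a change alters $\eta_k$ by $o(1)$. By the method of factorial moments, the points $e^{-\eta_k}$ converge to a unit-rate Poisson process on $[0,\infty)$. Its first two points $\Gamma_1<\Gamma_2$ have joint density $e^{-y}$ on $\{(w,y):0<w<y\}$.

Multiply (12) by $\alpha_n/\sqrt d$. As $\sqrt d$ has order $n^{3/8}$, the result is $c-\frac12(\eta_{(1)}+\eta_{(2)})+o(1)$. The probability that it is positive tends to $\mathbb P(\Gamma_1\Gamma_2>e^{-2c})$, which is the stated integral. ∎

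## V. AN IDENTIFICATION ALGORITHM FOR ALL LEADER SETS

Transparency puts the leaders first in the sorted order, but the observer must still decide where to cut. For this we use the identity $\mathbf 1^TL_S=s^T$, whose analogue is used in [5] to bound the eigenvalue. Along any trajectory of (1), it gives
$$-\mathbf 1^T\ddot x=\sum_{i\in S}\dot x_i.\tag{13}$$
Thus the decay rate of the total velocity equals the leaders' share of that velocity.

**Algorithm 1: Leader identification by the decay rate**

1. **Input:** the velocities $\dot x(t)$ and the scalar $\mathbf 1^T\ddot x(t)$ at one time $t$.
2. Compute $\tau=\dot x/(\mathbf 1^T\dot x)$ and $\hat\lambda=-\mathbf 1^T\ddot x/(\mathbf 1^T\dot x)$.
3. Order the nodes so that $\tau_{k_1}\le\dots\le\tau_{k_n}$.
4. Choose $m\in\{1,\dots,n-1\}$ minimizing $|\tau_{k_1}+\dots+\tau_{k_m}-\hat\lambda|$.
5. **Output:** $\{k_1,\dots,k_m\}$.

**Proposition 2.** *If $S$ is exposed and $v^T\dot x(0)\ne0$, then Algorithm 1 with exact data returns $S$ for all sufficiently large $t$. On a transparent graph, this applies to every leader set and all initial states outside an affine hyperplane.*

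*Proof.* Since $\dot x(t)=e^{-L_St}\dot x(0)$ and $\lambda$ is simple, $\tau\to v/(\mathbf 1^Tv)$. For large $t$, the vector $\tau$ is therefore positive, and its $|S|$ smallest entries belong to the leaders. The partial sums in line 4 increase strictly. By (13), the one with $m=|S|$ equals $\hat\lambda$. Finally, $v^T\dot x(0)=\sum_{i\in S}v_iu_i-\lambda v^Tx(0)$ vanishes only on an affine hyperplane. ∎

We compare this with the *largest-gap rule* of [4], which returns the nodes below the largest gap in the sorted vector $v$. Say that this rule *succeeds* on $\mathcal G$ if $\mathcal G$ is connected and the rule returns $S$ for every leader set $S$.

**Theorem 3.** *Fix $\varepsilon>0$. The largest-gap rule whp succeeds on $G(n,p)$ if $p\ge1/2+\varepsilon$, and whp does not succeed if $p\le1/2-\varepsilon$.*

*Proof.* Success implies transparency, so Theorem 2 settles the range $p<p_*/2$. For $p\ge p_*/2$, Lemma 4a) gives whp, uniformly in $S$, $i$ and $j$,
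$$d(v_j-v_i)=s_i-s_j+g^Ts/d+o(1),\qquad|g^Ts|/d\le1-p+o(1).$$
Each follower thus exceeds each leader by at least $(p-o(1))/d$. Two nodes with the same role differ by at most $(1-p+o(1))/d$. If $p\ge1/2+\varepsilon$, the largest gap is the correct one.

If $p\le1/2-\varepsilon$, fix $j$ and take $S=\mathcal N(j)$. For each $i\ne j$ we have $g^Ts=-n_-$, and hence
$$d(v_i-v_j)=\begin{cases}-p+o(1),&i\in S,\\1-p+o(1),&i\notin S.\end{cases}$$
Both cases occur, since $d_j=(1+o(1))np$. The largest gap lies above $S\cup\{j\}$, so the rule reports the follower $j$ as a leader. ∎

## VI. NUMERICAL EXAMPLE

Consider the polarity graph with $q=3$, which has $13$ nodes. Let $j$ be a point that is not orthogonal to itself, and let its four neighbors be the leaders. Every row of $M$ other than row $j$ has exactly one nonzero entry in the columns of $S$. Up to scale, the Fiedler vector therefore equals $1$ on $S$, $4/(4-\lambda)$ at $j$, and $1/(1-\lambda)$ at the other eight nodes. The equation at a leader is
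$$4-\lambda=\frac4{4-\lambda}+\frac2{1-\lambda},$$
which gives $\lambda\approx0.2534$.

The three values of $v$ are approximately $1$, $1.0676$ and $1.3395$. The leaders are exposed, and (3) holds with equality for $j$ and any leader $i$. The two gaps are about $0.068$ and $0.272$, so the largest-gap rule reports five leaders. In Algorithm 1, the limiting partial sums begin
$$0.0634,\quad0.1267,\quad0.1901,\quad0.2534,\quad0.3211.$$
The fourth equals $\lambda$, and the correct set is returned.

## VII. CONCLUSIONS

For unit weights and gains, exposing every leader set requires maximum degree at least $(1-o(1))\sqrt n$, and polarity graphs attain this bound. Erdős–Rényi graphs acquire the property at mean degree $\pi^{-1/4}n^{3/4}$. Between this degree and $n/2$, their Fiedler vectors order every leader set correctly, but the largest gap can fall in the wrong place. The decay rate locates the correct cut.

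These results concern rules that threshold the Fiedler vector, and they do not exclude identification by other means on graphs that are not transparent. Questions left open include the second-order term of $n^*(\Delta)$, the size of the smallest unexposed leader set below the threshold, and the effect of measurement noise.
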